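# Hysteresis Decides Global Convergence to Local Minmax Equilibrium in Nonconvex-Nonconcave Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent-ascent with timescale separation (τ-GDA) is known to converge globally to strict local minmax equilibria when the maximizing player's objective is strongly concave or Polyak-Łojasiewicz (PŁ). We determine which objectives can take their place. The deciding feature is a *hysteresis loop*: a closed itinerary along which the minimizing player carries the opponent's local maximum to a point where it degenerates and the opponent climbs to a higher one. In a generic smooth nonconvex-nonconcave game, start slightly perturbed τ-GDA, with constant learning rates and a large finite τ, anywhere in a compact set that contains no such loop. We prove that with high probability the iterates leave the set or converge linearly to a strict local minmax equilibrium. Conversely, a single loop is enough to build games in which τ-GDA imitates any prescribed vector field for every large τ. This gives an exact dichotomy for open, coordinate-invariant classes of objectives. Among those that are open in the $C^2$ topology, the largest convergent class consists of the strict saddle functions.

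## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),$$

where $f$ is smooth and need not be convex in $x$ or concave in $y$. We call the minimizing player the leader and the maximizing player the follower.

Fiez, Ratliff, Mazumdar, Faulkner, and Narang [10] showed, under a nondegeneracy assumption, that τ-GDA converges from almost every initialization to a strict local minmax equilibrium if each $f(x,\cdot)$ is PŁ or strongly concave (SC). Their structural hypothesis constrains only the follower. This suggests a general question. Given a class $\mathcal G$ of functions of $y$, call a game *nonconvex-$\mathcal G$* if $f(x,\cdot)\in\mathcal G$ for all $x$. For which $\mathcal G$ does timescale separation give global convergence to local minmax equilibria?

The PŁ condition forbids both saddle points and suboptimal local maxima. We show that neither is an obstacle, and that local maxima may even disappear as the leader moves. What matters is whether such disappearances can be arranged in a cycle.

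### 1.1 Contributions

1) In Theorem 1, we prove that in a generic smooth game, perturbed τ-GDA can remain in a compact set without converging to a strict local minmax equilibrium only if that set contains a hysteresis loop, apart from an event of probability $1/\tau$. Corollary 1 deduces global convergence for strict saddle followers.

2) In Theorem 2, we prove that an open, coordinate-invariant class with a hysteresis loop contains games in which τ-GDA follows any prescribed vector field to any accuracy. Increasing τ does not remove this behavior.

3) In Theorem 3, we combine the two results into a necessary and sufficient condition on $\mathcal G$. For $C^2$-open classes, the condition is the strict saddle property.

### 1.2 Practical Motivation

**Example 1.** An adversary that seeks the leading direction of a symmetric matrix $M(x)$ leads to

$$f(x,y)=\varphi(x)-\tfrac14\|yy^\top-M(x)\|_F^2 .$$

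Suppose the top eigenvalue of $M(x)$ is always simple and positive. Then $f(x,\cdot)$ has two nondegenerate maxima, and each other critical point has a direction of positive curvature. The PŁ condition fails at $y=0$, but Corollary 1 applies.

**Example 2.** The simplest follower with two competing modes is

$$f(x,y)=\varphi(x)+D(u(x),y),\qquad D(u,s)=-\tfrac14s^4+\tfrac12s^2+us .$$

Put $u_*=2/(3\sqrt3)$. The left maximum disappears at $u=u_*$, and the right one at $u=-u_*$. If $u>-u_*$ everywhere, the follower can be forced from left to right but never back, so there is no loop. If $u(x)=\sin x$, the two transitions form a loop.

### 1.3 Organization

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 treats the dynamics near individual points, Section 5 states the global results, and Section 6 discusses their limits. All proofs are in the appendix.

## 2 Related Work

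**Nonconvex-PŁ and Nonconvex-SC Zero-Sum Games.** The closest result is [10, Theorem 2], and our Lemma 1 uses a local version of the potential function behind it. Finite-time second-order guarantees are known for SC followers [26]. Cycles can occur under PŁ conditions when the timescale separation is too small [12, 20]. The cycles studied here survive arbitrarily large separation.

**Nonconvex-Nonconcave Zero-Sum Games.** The stability theory of τ-GDA in general games is local [9, 18]. Two-timescale stochastic approximation [5, 13] assumes that the fast player tracks a stable branch, and the guarantees in [8] start near a suitable critical set. Spurious attractors of min-max methods appear in [15, 19], and universality of replicator dynamics in matrix games appears in [2].

Two recent methods use search in addition to gradient steps. Hu and Simchi-Levi [16] obtain global convergence to calm local minmax points through function comparisons and restarts sampled over the whole space. Chen et al. [6] use growing grids to ensure that every limit is a local minmax point. We know of no earlier characterization of the classes on which τ-GDA itself converges.

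**Slow-Fast Systems.** Slow motion interrupted by jumps is classical [22, 23], as is the relaxation oscillation behind Example 2. The use of the Łojasiewicz inequality to confine dissipation to jumps comes from the theory of externally driven gradient flows [1]. In a game, the driving variable is itself moved by the follower.

**Escaping Saddle Points.** The strict saddle property is due to Ge et al. [11]. Lemmas 2 and 3 adapt the coupling argument of Jin et al. [17]. That noise prevents long tracking of unstable branches is a theme of [3].

## 3 Preliminaries

Let $\mathcal X=\mathbb R^{d_1}$. The set $\mathcal Y$ is either $\mathbb R^{d_2}$ or the cube $Q_{d_2}=[-1,1]^{d_2}$. On the cube we require that the follower's gradient point strictly inward on every face. All games are $C^\infty$.

**Notation.** We write $z=(x,y)$ and $d=d_1+d_2$. The symbols $\nabla_1$ and $\nabla_2$ denote derivatives in $x$ and $y$.

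**Equilibrium Notions.** A critical point of $f$ is a *strict local minmax equilibrium* [18] if

$$\nabla_2^2f\prec0\qquad\text{and}\qquad S:=\nabla_1^2f-\nabla_{12}f\,(\nabla_2^2f)^{-1}\nabla_{21}f\succ0 .$$

**Definition 1 (Hysteresis).** A *response* is a point where $\nabla_2f=0$ and $\nabla_2^2f\preceq0$. A *sheet* is a path component of the set $\mathcal R$ of responses.

Two responses $p=(x,y)$ and $q=(x,y')$ form a *jump* $p\to q$ if some path in $\mathcal Y$ from $y$ to $y'$ satisfies $f(x,\cdot)>f(x,y)$ everywhere after its starting point.

A *hysteresis loop* is a cyclic list of jumps $p_i\to q_i$, $i=1,\dots,m$ with $m\ge1$, in which $q_i$ and $p_{i+1}$ lie on the same sheet. A set *contains* the loop if it contains all $p_i$ and $q_i$.

Adding a function of $x$ to $f$ does not affect these notions. No jump starts at a local maximum of $f(x,\cdot)$.

**Definition 2 (Regularity).** The game is *regular* on a set $W$ if the following hold at every response $z=(x,y)\in W$.

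- **(R1)** All responses near $z$ lie on the sheet of $z$.
- **(R2)** The point $y$ is an isolated critical point of $f(x,\cdot)$, and $f(x,\cdot)$ is real analytic in some smooth chart around $y$.
- **(R3)** If $\nabla_1f(z)=0$, then $\nabla_2^2f(z)$ and $S(z)$ are invertible.

**Proposition 1.** *The games that are regular everywhere contain a residual set in the $C^\infty$ topology. In particular, an arbitrarily small compactly supported perturbation makes any game regular on a given compact set.*

**Classes of Games.** A function $g$ has the *strict saddle property* if $\lambda_{\max}(\nabla^2g)\neq0$ at every critical point. Its local maxima need not be global. Smooth PŁ objectives with a unique maximizer have this property, by quadratic growth.

**Definition 3 (Admissible Class).** Let $\mathcal G$ be a collection of smooth functions on the cubes $Q_n$, $n\ge1$, whose gradients point strictly inward. It is *admissible* if it is open in each $C^\infty(Q_n)$ and closed under:

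- adding a constant;
- composing with a diffeomorphism that is the identity near the boundary;
- appending a concave coordinate, $g(y)\mapsto g(y)-Mw^2$ with $M>0$.

The Morse functions and the strict saddle functions with inward gradients are admissible classes.

**Learning Dynamics.** Perturbed τ-GDA is the iteration

$$x_{k+1}=x_k-\gamma\big(\nabla_1f(z_k)+\xi_{1,k}\big),\qquad y_{k+1}=y_k+\tau\gamma\big(\nabla_2f(z_k)+\xi_{2,k}\big).\tag{1}$$

For $k<K$, the vectors $\xi_k$ are independent and uniform on the ball of radius $1/\tau$ in $\mathbb R^d$. For $k\ge K$ they are zero. A run stops if it leaves the domain of $f$.

Write $\beta=\tau\gamma$ for the follower's learning rate. In Sections 4 and 5.1 we fix a compact set $W$, a product $Z$ of compact convex sets that contains a relative neighborhood of $W$, a bound $L$ for $\|\nabla^2f\|$ on $Z$, and a value $\beta\le1/(2L)$. We then take τ large. Constants $c,C>0$ and thresholds for τ may depend on $f$, $W$ and $\beta$, but not on $z_0$ or $K$. The constants do not depend on τ. We write $\mathcal R_W=\mathcal R\cap W$.

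## 4 Local Stability Analysis

The global argument needs local estimates on neighborhoods that do not shrink as τ grows.

**Lemma 1 (Capture).** *Let $z^*\in W$ be a strict local minmax equilibrium. There are $r,C>0$ such that the following holds for large τ. If $\|z_j-z^*\|\le r$ for some $j\le K$, then*

$$\|z_k-z^*\|\le Ce^{-(k-K)/(C\tau)}\qquad\text{for all }k\ge K.\tag{2}$$

*If $K=\infty$, then instead $\limsup_k\|z_k-z^*\|\le C\tau^{-1/2}$.*

**Lemma 2 (Escape).** *Let $K=\infty$ and $\bar z\in W$. Consider two cases.*

*(a) $\nabla_2f(\bar z)=0$, but $\bar z$ is not a response. Put $N=\lceil C\log\tau\rceil$.*

*(b) $\bar z$ is a response and a critical point of $f$ satisfying (R3), but is not a strict local minmax equilibrium. Put $N=\lceil C\tau\log\tau\rceil$.*

*In each case there are a ball $B$ around $\bar z$ and a constant $C$ such that, for large τ and all $k$,*

$$\mathbb P(z_{k+1},\dots,z_{k+N}\in B)\le\tau^{-5}.$$

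The leader needs order τ steps to move appreciably. The follower therefore leaves its own saddle points while the leader is nearly stationary.

## 5 Convergence Analysis

### 5.1 Convergence to Strict Local Minmax Equilibrium without Hysteresis

Two lemmas describe the fast motion. The first says that the iterates return to the responses very often.

**Lemma 3.** *Let $K=\infty$. There is a function $\eta(\tau)\to0$ such that the following has probability at least $1-\tau^{-2}$ for large τ. Every run of $\lceil\log^3\tau\rceil$ consecutive iterates in $W$, with indices at most $\tau^2$, contains a point within $\eta(\tau)$ of $\mathcal R_W$.*

The second says that any appreciable motion between nearby returns is a jump.

**Lemma 4.** *Let $\tau_j\to\infty$. For each $j$, take a run of $o(\tau_j)$ consecutive iterates in $W$. Suppose their first and last points converge to responses $p$ and $q$, and that (R2) holds at $p$. Then either the runs converge uniformly to $p$, or $p\to q$ is a jump.*

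Without a loop, the number of jumps is bounded. Between jumps, $f$ itself acts as a potential in the limit.

**Theorem 1.** *Suppose $f$ is regular on a compact set $W$ that contains no hysteresis loop. There is a constant $C$ such that for all $\tau\ge C$, all $K\ge C\tau\log\tau$ and all $z_0\in W$, one of the following occurs with probability at least $1-1/\tau$:*

*1) the iterates leave $W$ within $C\tau\log\tau$ steps;*

*2) the iterates converge to a strict local minmax equilibrium $z^*\in W$ at the rate (2).*

The first alternative is impossible if, for example, $W$ is a product of balls on whose boundary $(-\nabla_1f,\nabla_2f)$ points strictly inward and $\beta$ is small. With $K=\lceil C\tau\log\tau\rceil$, the iterates are then within ε of an equilibrium after $O(\tau\log(\tau/\varepsilon))$ steps.

**Corollary 1.** *Suppose $f(x,\cdot)$ has the strict saddle property for every $x$. For almost every $a\in\mathbb R^{d_1}$, Theorem 1 applies to $f+\langle a,x\rangle$ on every compact set.*

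**Remark 1.** If $W$ is invariant and the perturbations are never switched off, the Markov property lets us repeat the trial indefinitely. Then, almost surely, $\limsup_k\|z_k-z^*\|\le C\tau^{-1/2}$ for some strict local minmax equilibrium $z^*$.

### 5.2 Arbitrary Dynamics with Hysteresis

Each jump raises the payoff. Around a loop, the leader can therefore descend forever, and this motion can drive other coordinates.

**Theorem 2.** *Let $\mathcal G$ be admissible. Suppose some nonconvex-$\mathcal G$ game has a hysteresis loop with (R2) at each $p_i$. Let $F$ be a smooth compactly supported vector field on $\mathbb R^N$, $N\ge0$, with flow $F^t$, and let $\delta>0$.*

*There are a nonconvex-$\mathcal G$ game with leader action $(u,v)\in\mathbb R^2\times\mathbb R^N$, constants $R,c,\eta>0$, and a nonempty open set $O$ with the following property. Take $(u_0,y_0)\in O$, any $v_0$, any $\beta\le\eta$ and any $\tau\ge1/\eta$. Run (1) with arbitrary errors $\|\xi_k\|\le\eta$. Then $(u_k,y_k)$ stays in a fixed compact set, $u_k$ circles the origin forever, and*

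$$\big\|v_{k+j}/R-F^{c\gamma j}(v_k/R)\big\|\le\delta\qquad\text{for all }k\ge0\text{ and }0\le c\gamma j\le1/\delta .$$

Since the errors are arbitrary, this covers unperturbed τ-GDA and all games that are sufficiently $C^1$-close to the one constructed.

Call $\mathcal G$ *convergent* if the conclusion of Theorem 1 holds for every nonconvex-$\mathcal G$ game on every compact set where that game is regular.

**Theorem 3.** *An admissible class $\mathcal G$ is convergent if and only if no nonconvex-$\mathcal G$ game has a hysteresis loop contained in a set where it is regular. If $\mathcal G$ is not convergent, it satisfies the conclusion of Theorem 2 for every $F$ and $\delta$.*

*If $\mathcal G$ is also open in the $C^2$ topology, it is convergent if and only if all its members have the strict saddle property.*

Without $C^2$-openness, other convergent classes exist. Call a response a *fold* if its Hessian has a one-dimensional kernel along which the third derivative is nonzero. Consider the functions with a nondegenerate global maximum and at most one other response, which has lower value and is a nondegenerate maximum or a fold. This class is admissible. It is convergent because every jump ends on the sheet of global maxima and none starts there.

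## 6 Discussion

For the purpose of global convergence, what the PŁ condition provides is the absence of hysteresis. Among $C^2$-open admissible classes, its widest replacement is the strict saddle property familiar from single-player optimization.

The results have three limits. The threshold for τ comes from compactness, so we obtain no explicit dependence on dimension or conditioning. Theorem 1 uses random perturbations, whereas [10] needs only a random initialization. Finally, necessity is a statement about classes, since an individual game with a loop may still converge if its leader never traverses the loop.

# Appendix

## A Genericity: Proof of Proposition 1

We use Thom's theorem that the jets of a residual set of smooth functions are transverse to any given countable family of submanifolds of jet space [14].

For (R1), apply it to the submanifolds on which $\nabla_2f=0$ and $\nabla_2^2f$ has a fixed rank. At a response $z$, split $\mathbb R^{d_2}$ into the kernel and range of $\nabla_2^2f(z)$. Near $z$ the range block is negative definite. Let Σ be its Schur complement. Transversality says that $(\nabla_2f,\Sigma)$ is a submersion at $z$. Locally, $\mathcal R$ is the preimage of the convex set $\{0\}\times\{\Sigma\preceq0\}$, so it is locally path connected.

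For (R2), we use two classical facts [24]. First, for some $k$ there is an algebraic set of $k$-jets, of codimension greater than $d$, outside which every critical germ has finite Milnor number. Second, a germ with finite Milnor number has an isolated critical point and is a polynomial in suitable smooth coordinates. Generically, the jets of $f$ in $y$ avoid the exceptional set at all $(x,y)$.

Condition (R3) can fail only where $\nabla f=0$ and $\det\nabla^2f\cdot\det\nabla_2^2f=0$. This algebraic set has codimension $d+1$, so it too is generically avoided.

The last assertion follows by multiplying a small perturbation by a fixed cutoff. □

## B Stability Analysis

For a step in $Z$ and $t\in[0,1]$, smoothness and $\beta L\le1$ give

$$f\big(x_k,y_k+t(y_{k+1}-y_k)\big)\ge f(z_k)+\tfrac{t\beta}{2}\big(\|\nabla_2f(z_k)\|^2-\|\xi_{2,k}\|^2\big).\tag{3}$$

The leader moves by $O(1/\tau)$, so

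$$f(z_{k+1})\ge f(z_k)+\tfrac\beta2\|\nabla_2f(z_k)\|^2-C/\tau.\tag{4}$$

### B.1 Proof of Lemma 1

Let $y_*(x)$ be the local branch of maxima through $z^*$. Put

$$\Phi(x)=f(x,y_*(x)),\qquad P=2\Phi-f-f(z^*).$$

Since $\nabla^2\Phi(x^*)=S\succ0$ and $\nabla^2_2f(z^*)\prec0$, both $P$ and $\|\nabla f\|^2$ are comparable to $\|z-z^*\|^2$ near $z^*$. Also $\nabla\Phi-\nabla_1f=O(\|\nabla_2f\|)$.

Write $g_i=\nabla_if(z_k)$. By (3), the follower's step lowers $P$ by at least $\frac\beta2(\|g_2\|^2-\tau^{-2})$. We have $\nabla_1P(x_k,y_{k+1})=g_1+O(\|g_2\|+\tau^{-1})$. By Young's inequality, the leader's step then changes $P$ by at most

$$-\tfrac\gamma2\|g_1\|^2+C\gamma(\|g_2\|^2+\tau^{-2}).$$

For large τ, it follows that

$$P(z_{k+1})\le(1-c/\tau)P(z_k)+\beta\tau^{-2},$$

and the last term is absent for $k\ge K$. Hence $P(z_k)\le\max\{P(z_j),C/\tau\}$ while the estimates apply. Each step has length $O(\|z_k-z^*\|+\tau^{-1})$, so for small $r$ they apply forever, by induction. Iterating the inequality gives both claims. □

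### B.2 Proof of Lemma 2

Consider two runs that share $z_k$ and all perturbations after $\xi_k$. While both are in $B$, their difference satisfies

$$\Delta_{j+1}=(I+\Lambda H_j)\Delta_j\quad(j>k),\qquad \Lambda=\operatorname{diag}(-\gamma I,\beta I).$$

Here $H_j$ is an average of Hessians in $B$. Shrinking $B$ puts it within any prescribed ε of $H=\nabla^2f(\bar z)$.

*Case (a).* As $\varepsilon,\gamma\to0$, the update matrices approach

$$A=\begin{bmatrix}I&0\\ \beta H_{21}&I+\beta H_{22}\end{bmatrix}.$$

This matrix has an eigenvector $e$ with eigenvalue greater than one. Split $\mathbb R^d=E^u\oplus E^c$ into the spectral subspaces for moduli greater than one and at most one. Choose norms in which $A$ expands $E^u$ by at least $1+2c$ and has norm at most $1+c/2$ on $E^c$. Every matrix close enough to $A$ preserves the cone $\|\Delta^c\|\le\|\Delta^u\|$ and expands $\|\Delta^u\|$ on it by at least $\lambda:=1+c$. This cone contains $e$.

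*Case (b).* Write $\Delta=(a,b)$ and $w=b+H_{22}^{-1}H_{21}a$. One step gives

$$a^+=(I-\gamma S)a+\gamma\,O(\|w\|+\varepsilon\|a\|),$$

$$w^+=(I+\beta H_{22})w+O\big((\varepsilon+\gamma)(\|a\|+\|w\|)\big).$$

Split $a=a^u+a^s$ along the negative and positive eigenspaces of $S$. The first is nontrivial. Choose κ small, and then ε and γ small in terms of κ. Since $\|I+\beta H_{22}\|<1$, the inequality $\|w\|\le\kappa\|a\|$ is preserved. Under it, the error in $a^+$ is $\gamma\,O((\kappa+\varepsilon)\|a\|)$. Thus $\|a^s\|\le\|a^u\|$ is preserved as well, and $\|a^u\|$ grows by a factor of at least $\lambda:=1+c\gamma$. Let $e\neq0$ be a vector with $w=0$ and $a^s=0$.

*Conclusion.* In either case, suppose the two values of $\xi_k$ differ by a vector of length $t$ parallel to $\Lambda^{-1}e$. Then $\Delta_{k+1}$ is parallel to $e$ and has length at least $\gamma t$. If both runs stay in $B$ for $N$ steps, then $t\le C\gamma^{-1}\lambda^{-N}$.

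The values of $\xi_k$ that keep the run in $B$ therefore meet each line in this direction in a set of at most that diameter. By Fubini's theorem, they have probability $O(\tau^2\lambda^{-N})$. The stated choices of $N$ make this at most $\tau^{-5}$. □

## C Convergence Analysis without Hysteresis

### C.1 Proof of Lemma 3

Fix $\eta>0$, and let $W_\eta$ be the set of points of $W$ at distance at least η from $\mathcal R_W$. The zeros of $\nabla_2f$ in $W_\eta$ form a compact set of non-responses. Cover it by finitely many open balls whose doubles satisfy Lemma 2(a), with a common $N=O(\log\tau)$. On the rest of $W_\eta$ we have $\|\nabla_2f\|\ge c$.

Outside an event of probability $O(\tau^{-3})$, no doubled ball contains $z_{k+1},\dots,z_{k+N}$ for any $k\le\tau^2$. Consider a block $z_k,\dots,z_{k+N}$ in $W_\eta$. Either $\|\nabla_2f(z_k)\|\ge c$, or the block starts in a covering ball and leaves its double.

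In the second case the block travels a distance bounded below. The leader and the perturbations contribute only $O(N/\tau)$ to this distance. By Cauchy-Schwarz, both cases give

$$\sum_{j=k}^{k+N-1}\|\nabla_2f(z_j)\|^2\ge c/N .$$

By (4), $f$ rises by at least $c'/N$ across the block. Since $f$ is bounded on $W$, a run in $W_\eta$ has $O(N^2)$ iterates. This proves the claim for each fixed η and all sufficiently large τ, uniformly in $z_0$. Now let η decrease slowly enough with τ. □

### C.2 Proof of Lemma 4

Write $p=(x,y)$. The leader moves by $o(1)$, so $q=(x,y')$. Put $g=f(x,\cdot)$ and $T=\mathrm{id}+\beta\nabla g$. Along the runs, $y_{k+1}=T(y_k)+o(1)$ uniformly.

Suppose the runs do not converge uniformly to $p$. After passing to a subsequence, the follower leaves a closed ball around $y$ in which $y$ is the only critical point of $g$. Let $e_j$ be the first exit index. Since $T(y)=y$, the number of steps before $e_j$ tends to infinity.

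A diagonal argument gives limits $w_i$ of the iterates with indices $e_j+i$, for all $i\le0$. They satisfy $w_{i+1}=T(w_i)$ and $w_0\ne y$, and $w_i$ lies in the ball for $i<0$. No $w_i$ equals $y$, so $\nabla g(w_i)\neq0$ for $i<0$.

By the noiseless form of (3), the values $g(w_i)$ strictly increase, $g\ge g(w_i)$ on $[w_i,w_{i+1}]$, and $\sum_i\|\nabla g(w_i)\|^2<\infty$. Thus $w_i\to y$ as $i\to-\infty$. The segments form a path from $y$ to $w_0$ on which $g>g(y)$ after the start.

After index $e_j$, inequalities (3) and (4) keep $g\ge g(w_0)-o(1)$ on the polygon through the remaining iterates. For large $j$, this polygon and two short connecting segments continue the path to $y'$ inside $\{g>g(y)\}$. □

### C.3 Proof of Theorem 1

By (R3), $\mathcal R_W$ contains finitely many critical points of $f$. Surround them by disjoint closed balls of a radius $r$ small enough for Lemmas 1 and 2(b).

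By Lemma 1, it suffices to show that within $C\tau\log\tau$ steps the iterates leave $W$ or enter the ball of a strict local minmax equilibrium. This event involves only perturbed steps, so we may take $K=\infty$.

Call a trajectory *good* if it satisfies the conclusion of Lemma 3 and, up to step $\tau^2$, never stays in one of the other balls for the $N$ steps of Lemma 2(b). For large τ, a trajectory is good with probability at least $1-1/\tau$. We prove the claim for all good trajectories.

Suppose it fails for every $C$. Then there are $\tau_j\to\infty$ and good trajectories that stay in $W$, outside the equilibrium balls, for $n_j\le\tau_j^2$ steps, where $n_j/(\tau_j\log\tau_j)\to\infty$.

**Step 1: A long phase on one sheet.** By (R1) and compactness, the sheets partition $\mathcal R_W$ into finitely many compact sets. Since $W$ contains no loop, we can number them so that every jump with both ends in $W$ strictly increases the number.

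Call an iterate within $\eta(\tau_j)$ of $\mathcal R_W$ a *visit*, and label it by the nearest of these sets. Consecutive visits are $O(\log^3\tau_j)$ steps apart. By Lemma 4, the label never decreases when $j$ is large. Hence there is a *phase*, beginning and ending at visits, which has constant label and length at least $cn_j$.

Interpolate this phase linearly in the time $t=\gamma k$, and call the resulting curve $z^j(t)$. Its duration divided by $\log\tau_j$ tends to infinity.

**Step 2: Limit curves.** Take two times in the phase whose difference tends to zero, and enlarge the interval between them to the adjacent visits. The label is constant, so the jump alternative of Lemma 4 is excluded. The diameter of this piece therefore tends to zero.

The curves $z^j$ are thus asymptotically equicontinuous. On time intervals of fixed length, placed anywhere in the phases, they have uniformly convergent subsequences. Every limit $z(t)$ is a continuous curve in $\mathcal R_W$. Summing (1) gives $\dot x=-\nabla_1f(z)$.

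We claim that

$$\frac{d}{dt}f(z(t))=-\|\nabla_1f(z(t))\|^2,\tag{5}$$

although $y(t)$ need not be differentiable. Write $z(t)=(x,y)$ and $z(t')=(x',y')$. Since $\nabla_2f(x',y')=0$,

$$\|\nabla_2f(x,y')\|\le L\|x'-x\|=O(|t'-t|).$$

By (R2) and the Łojasiewicz inequality [4], there is $\alpha>1$ such that, for $y'$ near $y$,

$$|f(x,y')-f(x,y)|\le C\|\nabla_2f(x,y')\|^\alpha=o(|t'-t|).$$

Also $f(x',y')-f(x,y')=\langle\nabla_1f(x,y),x'-x\rangle+o(|t'-t|)$. Adding the two estimates proves (5).

**Step 3: The payoff rises by at most $o(1)$ over any part of the phase.** Otherwise, along a subsequence, $f(z^j)$ crosses a fixed interval upward. Choose a level ℓ in its interior that is not the value of a critical point in $\mathcal R_W$. Let $t_j$ be the first time during the crossing at which $f(z^j)=\ell$.

By equicontinuity, there is a fixed $h>0$ such that $[t_j-h,t_j]$ lies within the crossing for large $j$. A limit curve on these intervals has $f\le\ell$ and ends at level ℓ. By (5), $f$ is constant along it and $\nabla_1f=0$. This contradicts the choice of ℓ.

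**Step 4: The payoff falls too far.** There is $c>0$ with the following property for large $j$. If $z^j(t)$ is outside the interiors of all the balls and $[t,t+1]$ lies in the phase, then

$$f(z^j(t+1))\le f(z^j(t))-c.$$

Otherwise, by (5), some limit curve would have constant payoff and start at a noncritical point, which is impossible.

Since the trajectories are good and their steps within the phase tend to zero, such times $t$ occur in every subinterval of length $C\log\tau_j$. For any fixed $J$ and large $j$, the phase therefore contains $J$ disjoint unit intervals with this decrease. By Step 3, $f$ falls by at least $Jc-o(1)$ in total. Taking $J$ large contradicts the boundedness of $f$ on $Z$. □

### C.4 Proof of Corollary 1

Every response is a nondegenerate local maximum, so there are no jumps. The set $\mathcal R$ is locally a smooth graph over $x$, which gives (R1). The Morse lemma gives (R2).

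The derivative of $\nabla_1f$ along the graph is $S$. Thus (R3) can fail for $f+\langle a,x\rangle$ only if $-a$ is a critical value of $\nabla_1f|_{\mathcal R}$. By Sard's theorem, these values form a null set. □

## D Analysis with Hysteresis

### D.1 Putting a Loop in Standard Form

**Lemma 5.** *Under the hypothesis of Theorem 2, there is a smooth family $G_{\lambda,\theta}\in\mathcal G$, with $\lambda\in[0,1]$ and $\theta\in\mathbb R/2\pi\mathbb Z$, such that $G_{0,\theta}$ does not depend on θ. Writing $G_\theta=G_{1,\theta}$, there are angles $\theta_1,\dots,\theta_m$ and compact sets $A_\theta$ with these properties.*

*(i) Away from the $\theta_i$, the set $A_\theta$ is a single nondegenerate local maximum $y(\theta)$ of $G_\theta$. It is smooth in θ, and constant on each side of $\theta_i$ near $\theta_i$.*

*(ii) $A_{\theta_i}$ is a segment from $y(\theta_i-)$ to $y(\theta_i+)$ along which $G_{\theta_i}$ strictly increases. It is asymptotically stable for $\dot y=\nabla G_{\theta_i}(y)$.*

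*(iii) For θ slightly above $\theta_i$, the point $y(\theta)$ is the only critical point of $G_\theta$ in a fixed neighborhood of $A_{\theta_i}$.*

*(iv) All derivatives of $G_\theta$ in θ vanish at $\theta_i$.*

*Proof.* Choose paths in $\mathcal R$ from each $q_i$ to $p_{i+1}$. Let $X_0$ be a closed ball about the origin whose interior contains their leader coordinates. By openness and compactness, there is a convex open neighborhood $\mathcal H$ of zero such that $f(x,\cdot)+\mathcal H\subset\mathcal G$ for all $x\in X_0$. All perturbations below are small enough to lie in $\mathcal H$.

**Step 1: Make each jump start at a fold.** Fix a jump from $(x_i,y_i)$ to $(x_i,y_i')$. For notation, translate $y_i$ to the origin and put $g=f(x_i,\cdot)-f(x_i,y_i)$. Let $c(t)$ be the path of the jump.

By (R2) and the curve selection lemma [4], we may replace its initial part so that $c(t)/\|c(t)\|$ has a limit $e$ as $t\to0$. Let $H=\nabla^2g(0)\preceq0$. Taylor expansion and $g(c(t))>0$ give $He=0$ and $D^3g(0)[e,e,e]\ge0$.

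Add $\varepsilon\langle e,y\rangle^3$, multiplied by a cutoff near the origin, and call the result $g_1$. The added term is nonnegative on an initial part of the path. Hence $g_1$ is positive along the whole path after its start, for small ε.

Write $c(t)=se+b$ with $b\perp e$, so that $\|b\|=o(s)$. Since $He=0$ and $b^\top Hb\le0$,

$$g_1(se+\nu b)\ge g(se+b)+\varepsilon s^3-o(s^3)>0\qquad(0\le\nu\le1)$$

for small $s>0$. We may therefore reroute the path to begin along the ray through $e$.

Next subtract a much smaller multiple of $\|y-\langle e,y\rangle e\|^2$ near the origin, and of $\|y-y_i'\|^2$ near $y_i'$. This leaves the values on the initial ray unchanged and preserves positivity on the rest of the path. We obtain a function $\hat g_i=f(x_i,\cdot)+h_i$ with a fold at $y_i$, a nondegenerate maximum at $y_i'$, and a path between them that stays above $\hat g_i(y_i)$.

Adding $\mu\langle e,y-y_i\rangle$ near $y_i$, with small $\mu>0$, removes all critical points from a fixed neighborhood of the fold. Indeed, solving the equations orthogonal to $e$ leaves $as^2+O(s^3)+\mu=0$ with $a>0$.

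**Step 2: Make the path a gradient trajectory.** By the splitting and Morse lemmas, up to constants, $\hat g_i$ equals $s^3-\|b\|^2$ in a chart at $y_i$ and $-\|y\|^2$ in a chart at $y_i'$. Choose the path $c:[0,1]\to Q_{d_2}$ to lie in the interior, start along the positive $s$-axis, and end along a ray.

The function $k(t)=\hat g_i(c(t))$ exceeds $k(0)$ for $t>0$ and strictly increases near both ends. Hence there is a continuous strictly increasing $\tilde k$ that equals $k$ on two short end intervals and is smaller than $k$ between them.

For large $M$, common to all $i$, put $E_i(y,w)=\hat g_i(y)-Mw^2$. The lifted path

$$\Big(c(t),\sqrt{(k(t)-\tilde k(t))/M}\Big)$$

lies inside $Q_{d_2+1}$, and $E_i$ equals $\tilde k(t)$ along it. It meets no critical point except its endpoints. Near a noncritical point, $E_i$ can be used as a coordinate. We can therefore smooth the path, keeping its end pieces, into an embedded arc $\Gamma(s)$, $0\le s\le\frac12$, with $(E_i\circ\Gamma)'>0$ in the interior.

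The hyperplanes $\ker dE_i$ along Γ are transverse to Γ. The two normal forms show that they extend smoothly and transversely to the endpoints. Choose a smooth frame $e_l(s)$ for them, oriented so that

$$(s,b)\mapsto\Gamma(s)+\sum_lb_le_l(s)$$

is an orientation-preserving embedding of a thin disc around $A=[0,\frac12]\times\{0\}$. By the disc theorem [14, Chapter 8], it extends to a diffeomorphism $\psi_i$ of the cube, isotopic to the identity through diffeomorphisms supported in the interior.

The gradient of $E_i\circ\psi_i$ along $A$ is parallel to $A$. Thus $A$ consists of a fold, a nondegenerate maximum, and a gradient trajectory joining them.

By the center manifold theorem, exactly one trajectory leaves a fold. A backward orbit confined to a small neighborhood of $A$ converges to one of its two critical points, so it lies in $A$. A compact invariant set with a neighborhood that every other backward orbit leaves is asymptotically stable [7]. This gives (ii).

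**Step 3: Close the loop.** Approximate the path from $q_i$ to $p_{i+1}$ by a smooth path $z(t)=(x(t),y(t))$ with the same endpoints. Add to $f(x(t),\cdot)$ the function

$$-\langle\nabla_2f(z(t)),\,\cdot-y(t)\rangle-\varepsilon\|\cdot-y(t)\|^2 .$$

For small ε and a sufficiently close approximation, this perturbation lies in $\mathcal H$ and makes $y(t)$ a nondegenerate maximum.

At the start, interpolate linearly from $h_i$ to this perturbation. At the end, interpolate linearly to $h_{i+1}$. The marked point remains a nondegenerate maximum until the last instant, when it becomes the fold. Call that instant $\theta_{i+1}$.

Immediately afterward, move the mark to $y_{i+1}'$, and raise the parameter μ of Step 1 briefly before returning it to zero. Concatenate these pieces with time changes that are flat at their endpoints. This gives a smooth periodic family $f(x(\theta),\cdot)+h_\theta$.

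Let $\psi_i^t$ be the isotopy from the identity to $\psi_i$. Take bump functions $\chi_i$ with disjoint supports and $\chi_i=1$ near $\theta_i$. Put $\psi_{\lambda,\theta}=\psi_i^{\lambda\chi_i(\theta)}$ on the support of $\chi_i$, and let it be the identity elsewhere. Then

$$G_{\lambda,\theta}=\big(f(\lambda x(\theta),\cdot)+\lambda h_\theta-Mw^2\big)\circ\psi_{\lambda,\theta}$$

lies in $\mathcal G$ and has all the stated properties. □

### D.2 Proof of Theorem 2

**Step 1: A clock.** The value $G_\theta(y(\theta))$ jumps upward at each $\theta_i$. Write the sum of these jumps as $2\pi\omega>0$. Between jumps its derivative is $\ell(\theta)=(\partial_\theta G_\theta)(y(\theta))$. By (i) and (iv), ℓ extends smoothly to the circle, and its integral is $-2\pi\omega$.

There is therefore a periodic function φ with $\varphi'=-\ell-\omega$. It satisfies

$$\partial_\theta\big(G_\theta(y)+\varphi(\theta)\big)=-\omega\quad\text{on }\mathcal A=\{(\theta,y):y\in A_\theta\}.\tag{6}$$

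Let $(\rho,\theta)$ be polar coordinates for $u$. Choose a smooth $\lambda(\rho)\in[0,1]$ that vanishes near zero and equals one for $\rho\ge\frac12$. For a smooth compactly supported function $V$, chosen next, define

$$\tilde f(u,v,y)=G_{\lambda(\rho),\theta}(y)+\lambda(\rho)\Big(\varphi(\theta)+\tfrac12(\rho-1)^2+V(\theta,v/R)\Big).$$

This is a smooth nonconvex-$\mathcal G$ game. Put $\zeta=v/R$. When $\rho=1$ and $(\theta,y)\in\mathcal A$, equation (6) shows that the leader's descent field is

$$\dot\theta=\omega-\partial_\theta V,\qquad\dot\zeta=-R^{-2}\nabla_\zeta V.\tag{7}$$

**Step 2: The prescribed field.** Choose compactly supported functions $a_l$ with $a_l(\zeta)=\zeta_l$ near the support of $F$. Set

$$V_1=\sum_{l=1}^N\Big(a_l\cos l\theta-\frac{F_l}{l}\sin l\theta\Big),\qquad V=\varepsilon V_1-\frac{\varepsilon^2}{2\omega}\langle\zeta,F\rangle .$$

The mean of $\nabla_\zeta V_1$ over θ is zero. The mean of $\partial_\theta V_1\,\nabla_\zeta V_1$ is

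$$\tfrac12\sum_l(a_l\nabla F_l-F_l\nabla a_l)=-F+\tfrac12\nabla\langle\zeta,F\rangle .$$

Expanding the denominator in powers of ε, we find that the right side of

$$\frac{d\zeta}{d\theta}=-\frac{R^{-2}\nabla_\zeta V}{\omega-\partial_\theta V}$$

has mean $R^{-2}\varepsilon^2\omega^{-2}(F+O(\varepsilon))$. Also $\dot\theta=\omega+O(\varepsilon)$. Put $c=\varepsilon^2/(R^2\omega)$.

For fixed ε, the periodic averaging theorem [21] says that solutions stay within $O(R^{-2})$ of the averaged solutions over θ-intervals of length $O(R^2)$. The bound is uniform in the initial point because $V$ has compact support. Choose ε small, and then $R$ large. By Grönwall's inequality, every solution of (7) satisfies $\dot\theta\ge3\omega/4$ and

$$\|\zeta(t)-F^{ct}(\zeta(0))\|\le\delta/2\qquad(0\le ct\le1/\delta).\tag{8}$$

**Step 3: The follower tracks the loop.** Take a small neighborhood $\mathcal N$ of $\mathcal A$ and a small $\kappa>0$. The radial update is

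$$\rho_{k+1}-1=(1-\gamma)(\rho_k-1)+O(\gamma\eta+\gamma^2),$$

so $|\rho_k-1|\le\kappa$ persists when η is small. By (6), $\theta_k$ increases by at least $\gamma\omega/2$ per step while $(\theta_k,y_k)\in\mathcal N$.

Each $A_\theta$ is asymptotically stable. Sublevel sets of a smooth Lyapunov function [25] give it arbitrarily small compact neighborhoods on whose boundaries $\nabla G_\theta$ points strictly inward. Choose short arcs around the $\theta_i$, and then subdivide the rest of the circle. This yields consecutive closed arcs $J_l$, with no $\theta_i$ as an endpoint, and such neighborhoods $U_l$, for which:

- $J_l\times U_l\subset\mathcal N$, and $A_\theta\subset\operatorname{int}U_l$ for $\theta\in J_l$;
- $\nabla G_\theta$ points strictly inward on $\partial U_l$ for $\theta\in J_l$;
- at the right endpoint of $J_l$, the only critical point in $U_l$ is $y(\theta)$.

The last property uses (iii) on the arcs around the $\theta_i$.

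For small η, the second property keeps $y_k$ in $U_l$ while $\theta_k\in J_l$. By the third, the gradient flow at the right endpoint carries all of $U_l$ into the interior of $U_{l+1}$ in a fixed time $T$. During the last $\lceil T/\beta\rceil$ steps before $\theta_k$ passes that endpoint, θ changes by only $O(T/\tau)$. These steps follow the frozen flow with an error that tends to zero with η. Hence $y_k\in U_{l+1}$ when $\theta_k$ enters $J_{l+1}$.

Let $O$ consist of the points with θ in the open middle third of $J_1$, $y\in\operatorname{int}U_1$ and $|\rho-1|<\kappa$. By induction, runs that start in $O$ keep $(\theta_k,y_k)\in\mathcal N$ forever.

Consequently $(\theta_k,\zeta_k)$ is an Euler scheme for (7) with step γ. Its vector field error can be made arbitrarily small by shrinking $\mathcal N$ and κ, and then η. Grönwall's inequality on intervals of length $1/(c\delta)$, together with (8), completes the proof. □

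### D.3 Proof of Theorem 3

If no nonconvex-$\mathcal G$ game has a loop in a set where it is regular, Theorem 1 shows that $\mathcal G$ is convergent.

Otherwise Theorem 2 applies. Take $N=0$, and let $W$ be the compact set that contains the resulting runs. By Proposition 1 and openness, we can perturb the game within the class so that it is regular on $W$ and its gradient changes by at most $\eta/2$. For small β and all $\tau\ge2/\eta$, every run from $O$ stays in $W$ and fails to converge. Thus $\mathcal G$ is not convergent.

Now let $\mathcal G$ be $C^2$-open. If all its members have the strict saddle property, there are no jumps, so $\mathcal G$ is convergent.

Suppose instead that some $g\in\mathcal G$ has a critical point, taken as the origin, with Hessian $H\preceq0$ and $He=0$ for a unit vector $e$. Write $y=se+b$ with $b\perp e$. Using a cutoff, replace $g$ by its quadratic Taylor polynomial on a small ball. The change tends to zero in $C^2$ with the radius. Subtract a small multiple of $\|b\|^2$. On this ball, the result is a constant plus a negative definite quadratic form in $b$.

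Now add $\varepsilon D(\sin x,s/r)$, with $D$ from Example 2. Choose $r$ so that the segment $\{se:|s|\le2r\}$ lies inside the ball. Then choose ε small enough that the function belongs to $\mathcal G$ for every $x\in\mathbb R$.

On the axis $b=0$, this game has the hysteresis loop of Example 2. Its jumps start at folds, which satisfy (R2). Theorem 2 therefore applies, and the argument above shows that $\mathcal G$ is not convergent. □
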